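# Counting Local Fréchet Means of Uniform Data on Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Saparbayeva, Zhang and Dunson test their manifold optimizer on the intrinsic Fréchet mean of uniformly distributed points on a sphere. We ask how many local minima such an objective has, and find the exact asymptotics of the expected number on every compact symmetric space. For $n$ points on an irreducible space of dimension $d$, the expectation grows like $n^{d/2}$ if $\pi_1\neq0$, grows like $(\log n)^{d/2}$ if $\pi_1=0$ and $\pi_2\ne0$, and converges otherwise. On $\mathbb S^d$, the expected number of local minima beyond the first, maximized over all sample sizes, is $d^{-(1/2+o(1))d}$. In the original experiment the local minimum is unique with probability above $0.9999$.

## 1 Introduction

Averaging directions, rotations or subspaces is a routine task in statistics and computer vision. For observations $X_1,\dots,X_n$ on a manifold $\mathcal M$ with geodesic distance $\rho$, the intrinsic mean minimizes

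$$F_n(p)=\tfrac12\sum_{i=1}^n\rho^2(p,X_i).$$

A descent method can stop at any local minimizer. We write $N_n$ for their number.

Lin et al. (2020) motivate their adaptive algorithm by the difficulty of determining how non-convex an objective on a manifold is. Their first experiment minimizes $F_n$ for $10^4$ uniform points on $\mathbb S^{99}$. This objective is unusual: its expectation is constant, so its whole landscape is sampling noise. It also has a concave kink at the antipode of each observation. The convexity calculation in their appendix covers points within $\pi/4$ of an observation, while a typical observation is about $\pi/2$ away.

How many local minima does this objective have? Would the answer change on a Grassmannian, the other manifold in their paper? We show that the growth rate is decided by topology.

| Topology | Order of $\mathbb EN_n$ | Examples |
|---|---|---|
| $\pi_1\ne0$ | $n^{d/2}$ | $\mathbb S^1$, $SO(m)$, real Grassmannians |
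| $\pi_1=0$, $\pi_2\neq0$ | $(\log n)^{d/2}$ | $\mathbb S^2$, complex Grassmannians |
| $\pi_1=\pi_2=0$ | $1$ | $\mathbb S^d$ for $d\ge3$, $SU(m)$, quaternionic Grassmannians |

Local geometry cannot explain this table, since $\mathbb S^3$ and $SO(3)$ are locally isometric.

Section 2 reviews earlier work. Section 3 develops a counting formula and states the theorems. Section 4 computes constants and treats the experiment on $\mathbb S^{99}$, and Section 5 lists open questions. The longer proofs are in the Appendix.

## 2 Related work

Afsari (2011) proves uniqueness of the mean for data in a small ball. Arnaudon and Miclo (2014) prove that the *global* minimizer is almost surely unique for absolutely continuous data. They suggest studying how it moves with $n$ for uniform data on symmetric spaces. We borrow their use of Sard's theorem.

The counts of *local* minimizers that we know are worst-case bounds: $n$ on the circle (Hotz and Huckemann, 2015) and $O(n^3)$ on $SO(3)$ (Hartley et al., 2013). Wilson and Bindel (2020) study the minima of rotation averaging on graphs, and Mixon et al. (2026) certify global means in orbit spaces. On the circle our question reduces to a classical crossing problem for the empirical distribution function, and we claim no novelty there. We know of no earlier asymptotic count for uniform data on a curved space.

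Le and Barden (2014) and Lytchak and Huckemann (2025) show that the cut locus of a mean carries no mass. Hotz, Le and Wood (2024) show that a cut locus of codimension one alters the central limit theorem. The boundary term in Lemma 1 is the same phenomenon.

Our counting formula is of Kac–Rice type, as in Skovgaard (1990). The closest result in spirit is that of Holden, Peres and Zhai (2021): the logarithmic potential of $n$ uniform points on $\mathbb S^2$ has $\Theta(n/\log n)$ local maxima on average. Theorem 3 is a non-Gaussian, non-smooth relative of topology trivialization (Fyodorov and Le Doussal, 2014).

## 3 Local minima of the Fréchet function

### 3.1 The squared distance on a compact symmetric space

Let $\mathcal M$ be a compact connected Riemannian symmetric space of dimension $d$, and let $X,X_1,X_2,\dots$ be independent and uniform on it. We call $\mathcal M$ irreducible if its universal cover is not a Riemannian product.

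**Definition 1.** The space $\mathcal M$ has *type I* if it has no simply connected Riemannian factor of positive dimension. An irreducible simply connected space has *type II* if $\pi_2(\mathcal M)\ne0$, and *type III* otherwise.

These labels are unrelated to Cartan's. Splitting off simply connected factors writes any $\mathcal M$ as a product of spaces of the three types. On a product, $F_n$ is a sum of independent functions of the separate coordinates, so $\mathbb EN_n$ is multiplicative.

Fix $o\in\mathcal M$ with isotropy group $K$, and let $\mathfrak a\subset T_o\mathcal M$ be tangent to a maximal flat torus. Normalize the restricted roots so that the Jacobi operator of $v\in\mathfrak a$ has eigenvalue $\alpha(v)^2$ on the root space $\mathfrak p_\alpha$, whose dimension is $m_\alpha$. Let $Q$ be the open Voronoi cell at $0$ of the lattice $\Lambda=\{v\in\mathfrak a:\exp_ov=o\}$. We use the following standard facts (Helgason, 1978; Loos, 1969; Crittenden, 1962; Sakai, 1977).

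1. The injectivity domain of $\exp_o$ is $\Omega=K\cdot Q$. It is convex (Kostant, 1973). Every cut point is reached by at least two minimizing geodesics.
2. The vectors $2\pi\alpha/|\alpha|^2$ generate a subgroup $\Lambda_0\subset\Lambda$, and $\alpha(\Lambda)\subset\pi\mathbb Z$. The exponential map of the universal cover identifies $\Lambda/\Lambda_0$ with the fibre over $o$. We have $Q\subset\{v:|\alpha(v)|<\pi\text{ for all }\alpha\}$, with equality if $\mathcal M$ is simply connected.
3. The vector $V=\log_oX$ has an even density $q\le1/\operatorname{vol}\mathcal M$. It is distributed as $kv$, where $k$ is Haar distributed on $K$ and $v\in Q$ is independent of $k$, with density proportional to $J(v)=\prod_{\alpha>0}|\sin\alpha(v)|^{m_\alpha}$.
4. The Hessian of $\frac12\rho^2(\cdot,\exp_o kv)$ at $o$ is $H(kv)=kH(v)k^{-1}$. Here $H(v)$ equals $1$ on $\mathfrak a$ and $h(\alpha(v))$ on $\mathfrak p_\alpha$, where $h(t)=t\cot t$.

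Put $s(kv)=\pi-\max_\alpha|\alpha(v)|$, with $s=\pi$ if there are no roots. Both $H$ and $s$ are even, and

$$H\preceq I,\qquad\|H\|\le\pi/s,\qquad \mathbb E[1/s(V)]<\infty. \tag{1}$$

The last bound follows from $J\le s$.

**Lemma 1.** The matrix $B=\mathbb EH(V)$ is positive definite in type I and zero in types II and III.

*Proof.* The matrix $H$ preserves the de Rham decomposition of $T_o\mathcal M$ and is the identity on the flat part. By isotropy invariance, $B=\beta_jI$ on the $j$th non-flat irreducible part.

Let $v_j$ be the component of $v\in\mathfrak a$ in that part. Then $\operatorname{div}(Jv_j)$ is $J$ times the trace of the $j$th block of $H(v)$. Write $Q_\ell$ for the facet of $Q$ bisecting $\ell\in\Lambda$. The function $J$ is Lipschitz and $\Lambda$-periodic, and $Q_{-\ell}=Q_\ell-\ell$. By the divergence theorem, $\beta_j$ is a positive multiple of

$$\int_Q\operatorname{div}(Jv_j)=\frac12\sum_{\ell}\frac{|\ell_j|^2}{|\ell|}\int_{Q_\ell}J,$$

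where the sum is over facet vectors. In the simply connected case $J=0$ on $\partial Q$, so $B=0$.

Conversely, suppose $\beta_j=0$. Each facet with $\ell_j\ne0$ then lies in a wall $\alpha=\pm\pi$, which forces $\ell=\pm2\pi\alpha/|\alpha|^2\in\Lambda_0$. Facet vectors generate $\Lambda$, so all lifts of $o$ to the universal cover have the same $j$th coordinate. Deck transformations commute with the transvection group, which acts transitively and factor by factor. They therefore act trivially on the $j$th factor, which splits off from $\mathcal M$. This is impossible in type I. ∎

**Lemma 2.** Let $\mathcal M$ be irreducible and simply connected, with highest root $\delta$. It has type II if and only if $m_\delta=1$. The density of $s(V)$ is bounded and equals $(b+o(1))s^{m_\delta}$ as $s\downarrow0$, for some $b>0$.

*Proof.* A geodesic from $o$ meets its first conjugate point on leaving $\Omega$. The multiplicity is at least $m_\delta$, with equality for generic directions. Hence every non-minimizing geodesic to a generic endpoint has index at least $m_\delta$, and this index is attained for an open set of endpoints.

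If $m_\delta\ge2$, Morse theory gives a cell structure on the loop space without 1-cells, so $\pi_2(\mathcal M)=0$. By Bott and Samelson (1958), the $i$th mod 2 Betti number of the loop space equals the number of these geodesics of index $i$. Thus $m_\delta=1$ implies $\pi_2(\mathcal M)\ne0$.

By Weyl invariance we may take $v$ in the positive chamber. There $0<\alpha(v)\le\delta(v)=\pi-s$ for all positive roots. The slices $\{\delta=\pi-s\}$ are dilates of the slice $\{\delta=\pi\}$. The function $J/\sin^{m_\delta}\delta$ is continuous, and positive on the relative interior of that slice. Integrating over slices gives the density claim. ∎

### 3.2 A counting formula and the three growth laws

Write $V_i=\log_oX_i$, $S_m=\sum_{i\le m}V_i$ and $H_m=\sum_{i\le m}H(V_i)$. Let $q_m$ be the density of $S_m$.

For $n\ge2$, let $\mathbb P^0$ be the law of the sample given $S_n=0$. It has density $\prod_iq(v_i)/q_n(0)$ with respect to $dv_1\cdots dv_{n-1}$, and it is exchangeable. For $m<n$ and any function $\psi\ge0$ of $V_1,\dots,V_m$,

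$$q_n(0)\,\mathbb E^0\psi=\mathbb E[\psi\, q_{n-m}(-S_m)]. \tag{2}$$

Set $\det_+A=\det A$ if $A\succ0$, and $\det_+A=0$ otherwise. This function is continuous on symmetric matrices, and $\det_+A\le(\operatorname{tr}A/d)_+^d$.

**Proposition 1.** For every measurable isometry-invariant function $\psi(p,x_1,\dots,x_n)\ge0$,

$$\mathbb E\sum_{p\text{ local minimizer}}\psi(p,X_1,\dots,X_n)=\operatorname{vol}(\mathcal M)\,q_n(0)\,\mathbb E^0\big[\psi(o,X_1,\dots,X_n)\,{\det}_+H_n\big].$$

*Proof.* At a local minimizer $p$, first variation gives $\sum v_i=0$ for every choice of minimizing vectors $v_i$ from $p$ to $x_i$. The choices are therefore unique, and no $x_i$ is a cut point of $p$.

Away from cut loci, the map $\Phi(p,x)=\sum_i\log_px_i$, read in a local orthonormal frame, is a submersion in $x$. Its zero set $\mathcal Z$ is a manifold of dimension $nd$, on which $D_p\Phi=-\operatorname{Hess}F_n$. The projection $\mathcal Z\to\mathcal M^n$ is singular exactly where this Hessian is singular. By Sard's theorem, the local minimizers are almost surely the zeros with positive definite Hessian.

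Apply the area formula to $\mathcal Z\to\mathcal M^n$ and the coarea formula to $\mathcal Z\to\mathcal M$. The left side becomes

$$\operatorname{vol}(\mathcal M)^{-n}\int_{\mathcal M}\int_{\{x:\Phi(p,x)=0\}}\frac{\psi\,\det_+\operatorname{Hess}F_n(p)}{\sqrt{\det(D_x\Phi\, D_x\Phi^T)}}\,d\mathcal H^{(n-1)d}(x)\,dp.$$

In the coordinates $v_i=\log_px_i$, the surface measure divided by the Jacobian is $\operatorname{vol}(\mathcal M)^n\prod_iq(v_i)\,dv_1\cdots dv_{n-1}$. By homogeneity, the inner integral does not depend on $p$. ∎

Let $\Sigma=\operatorname{Cov}V$. Define a scale $a_n$ and a symmetric matrix $G$ as follows.

- **Type I:** $a_n=n$ and $G=B$.
- **Type II:** $a_n=\sqrt{n\log n}$, and $G$ is centered Gaussian with $\operatorname{Var}\operatorname{tr}(AG)=\frac{\pi^2b}{2}\mathbb E\langle A\mathbf e,\mathbf e\rangle^2$. Here $\mathbf e$ is uniform on the $K$-orbit of a unit vector of $\mathfrak p_\delta$.
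- **Type III:** $a_n=\sqrt n$, and $G$ is centered Gaussian with the covariance of $H(V)$.

**Theorem 1.** In each of the three types, as $n\to\infty$,

$$\mathbb EN_n\sim c_{\mathcal M}\Big(\frac{a_n}{\sqrt n}\Big)^d,\qquad c_{\mathcal M}=\frac{\operatorname{vol}(\mathcal M)\,\mathbb E\det_+G}{\sqrt{\det(2\pi\Sigma)}}\in(0,\infty).$$

Consequently, on every compact symmetric space $\mathbb EN_n\sim c\,n^{d_1/2}(\log n)^{d_2/2}$ for some $c>0$, where $d_1$ and $d_2$ are the total dimensions of the factors of types I and II. The expectation is bounded if and only if $\pi_1(\mathcal M)=\pi_2(\mathcal M)=0$.

An expected count can be driven by rare samples. The next result rules this out for irreducible spaces in the polynomial regime.

**Theorem 2.** If $\mathcal M$ is irreducible and not simply connected, then $N_n/n^{d/2}$ is uniformly integrable. In particular,

$$\liminf_{n\to\infty}\mathbb P\big(N_n\ge\tfrac12c_{\mathcal M}n^{d/2}\big)>0.$$

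### 3.3 Spheres of high dimension

On $\mathbb S^d$ we have $F_n(\theta)=\sum_i\phi(\langle X_i,\theta\rangle)$ with $\phi=\frac12\arccos^2$. The classical integral

$$-\phi'(\cos r)=\frac r{\sin r}=\int_0^\infty\frac{dy}{\cosh y+\cos r}$$

and the bound $\cosh y\ge1+y^2/2$ give, for $-1<z\le1$,

$$\tfrac13=\phi''(1)\le\phi''(z)\le C(1+z)^{-3/2},\qquad|\phi'''(z)|\le C(1+z)^{-5/2}. \tag{3}$$

Let $U=\{u\in\mathbb S^d:\langle u,o\rangle\ne0\}$. The points $\theta_u=o-2\langle u,o\rangle u$, for $u\in U$, cover $\mathbb S^d\setminus\{o\}$. Define

$$g_u(x)=\langle u,x\rangle^2\int_0^1(1-\tau)\,\phi''\big(\langle x,(1-\tau)o+\tau\theta_u\rangle\big)\,d\tau,$$

$$D_m=\sup_{u\in U}\sum_{i\le m}\Big(\frac1{2(d-1)}-g_u(X_i)\Big).$$

**Proposition 2.** Let $d\ge2$. Then $\mathbb Eg_u(X)=1/(2(d-1))$, and for every rotation-invariant event $\mathcal E$,

$$\mathbb E[(N_n-1)1_{\mathcal E}]\le\operatorname{vol}(\mathbb S^d)\,q_n(0)\,\mathbb E^0\Big[1_{\mathcal E}\Big(\frac{2(d-1)D_n}{d}\Big)_+^d\Big]. \tag{4}$$

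*Proof.* With $r=\rho(o,x)<\pi$, Taylor's formula for $\phi$ reads

$$\phi(\langle x,\theta_u\rangle)-\phi(\langle x,o\rangle)=-\langle\log_ox,\theta_u\rangle+|\theta_u-o|^2\big(\tfrac12h(r)+g_u(x)\big).$$

Since $\operatorname{tr}H=1+(d-1)h(r)$ has mean zero by Lemma 1, taking expectations gives the first claim. Summing over a sample with $S_n=0$ gives

$$F_n(\theta_u)-F_n(o)\ge|\theta_u-o|^2\Big(\frac{\operatorname{tr}H_n}{2(d-1)}-D_n\Big).$$

Apply this with each local minimizer as base point. If the bracket is positive, that point is the unique global minimizer, so this happens at most once. At every other local minimizer, $\det H_n\le(2(d-1)D_n/d)^d$. Proposition 1 now gives (4). ∎

To bound the densities we use the sharp Young inequality (Beckner, 1975) with all exponents equal to $m/(m-1)$, following Bobkov and Chistyakov (2014). For $m\ge2$ it gives

$$\sup q_m\le\Big(\frac em\Big)^{d/2}\big(\mathbb E\,q(V)^{1/(m-1)}\big)^{m-1}\le\frac{(e/m)^{d/2}}{\operatorname{vol}\mathcal M}. \tag{5}$$

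The outer bound also holds for $m=1$.

**Theorem 3.** There are absolute constants $c,C>0$ such that on $\mathbb S^d$, for all $d\ge13$,

$$\Big(\frac cd\Big)^{d/2}\le\lim_{n\to\infty}\mathbb E(N_n-1)\le\sup_{n\ge1}\mathbb E(N_n-1)\le\Big(\frac{C\log d}{d}\Big)^{d/2}.$$

In particular, $\mathbb P(N_n=1)\to1$ as $d\to\infty$, uniformly in $n$.

**Remark 1.** No relation between $n$ and $d$ is required. For very large $n$ the kinks come close to every point of the sphere, and the Hessian is unbounded below near each of them. The proof therefore cannot rely on a convex basin of fixed size.

## 4 Examples and the sphere experiment

### 4.1 Explicit constants

For $\mathbb{RP}^3$, which is $SO(3)$ up to scale, the volume is $\pi^2$ and $|V|$ has density $\frac4\pi\sin^2r$ on $(0,\pi/2)$. Hence $B=\frac23I$ and $\Sigma=\frac{\pi^2+6}{36}I$, and

$$\mathbb EN_n\sim\frac{16\sqrt{2\pi}}{(\pi^2+6)^{3/2}}\,n^{3/2}\approx0.634\,n^{3/2}.$$

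For $\mathbb S^2$ we have $b=\frac12$ and $\Sigma=\frac{\pi^2-4}4I$. The eigenvalues of $G$ are $\frac\pi4(\xi\pm\sqrt E)$, where $\xi$ is standard normal and $E$ is an independent standard exponential. Since $\mathbb E(\xi^2-E)_+=\mathbb E(\xi^2-1+e^{-\xi^2})=1/\sqrt3$, we get $\mathbb E\det_+G=\pi^2/(32\sqrt3)$. Therefore

$$\mathbb EN_n\sim\frac{\pi^2}{4\sqrt3\,(\pi^2-4)}\log n\approx0.243\log n.$$

### 4.2 Ten thousand points on $\mathbb S^{99}$

**Proposition 3.** For $d=99$ and $n=10^4$, we have $\mathbb P(N_n>1)<4\times10^{-5}$.

*Proof.* Let $\mathcal E=\{\sum_iX_iX_i^T\succeq50I\}$. The summands are positive semidefinite $100\times100$ matrices of norm one, and their sum has mean $100I$. The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) gives $\mathbb P(\mathcal E^c)\le100(2/e)^{50}<2.2\times10^{-5}$.

By (3), $g_u(x)\ge\langle u,x\rangle^2/6$. On $\mathcal E$ we therefore have $2(d-1)D_n\le T:=n-50(d-1)/3$.

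On the sphere, $\operatorname{vol}(\mathbb S^d)\,q(V)=(\sin r/r)^{d-1}$ with $r=|V|$. The law of $r$ is symmetric about $\pi/2$, and $\sin r\le4r(\pi-r)/\pi^2$. Hence

$$\mathbb E\frac{\sin r}r=\mathbb E\frac{\pi\sin r}{2r(\pi-r)}\le\frac2\pi.$$

Since $n\ge d$, Jensen's inequality and (5) give $\operatorname{vol}(\mathbb S^d)q_n(0)\le(e/n)^{d/2}(2/\pi)^{d-1}$. By (4),

$$\mathbb P(N_n>1,\ \mathcal E)\le\frac\pi2\Big(\frac{4eT^2}{\pi^2nd^2}\Big)^{d/2}<\frac\pi2\,(0.79)^{49.5}<1.4\times10^{-5}.\qquad∎$$

Lin et al. (2020) report that the methods they compare reach different losses on this problem. Outside an event of the above probability, different local minima cannot be the cause.

## 5 Conclusion and Discussion

For uniform data, the first two homotopy groups determine how the expected number of local Fréchet means grows. They act through the Hessian of a single squared distance. In the three types it has, respectively, positive mean, mean zero with logarithmically divergent variance, and mean zero with finite variance.

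Three questions remain open here. In type II we determine only the expectation, and we do not claim that a typical sample has that many minima. In type I we have not identified a limit law for $N_n/n^{d/2}$. We also do not know whether the factor $\log d$ in Theorem 3 is needed.

## 6 Appendix

Constants may depend on $\mathcal M$ in Sections 6.1 and 6.2. They are absolute in Section 6.3.

### 6.1 Proof of Theorem 1

Since $q$ is bounded, the local limit theorem (Bhattacharya and Ranga Rao, 1976, Theorem 19.1) says that $m^{d/2}q_m(\sqrt m\,\cdot)$ converges uniformly to the $N(0,\Sigma)$ density. By Proposition 1, it suffices to show that $\mathbb E^0\det_+(H_n/a_n)\to\mathbb E\det_+G>0$.

The local limit theorem and (2) also give

$$\mathbb E^0\psi\le C\,\mathbb E\psi\quad\text{if }\psi\ge0\text{ depends on at most }2n/3\text{ observations}. \tag{6}$$

**Step 1: the unconditional limit.** We claim that $(S_n/\sqrt n,H_n/a_n)\Rightarrow(Z,G)$, where $Z\sim N(0,\Sigma)$ is independent of $G$.

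In type I this follows from the central limit theorem and the law of large numbers. In type III, $H(V)$ is centered and square integrable by (1) and Lemmas 1 and 2. It is uncorrelated with $V$ by parity, so the joint central limit theorem applies.

In type II, take $v$ in the positive chamber and write $H(V)=h(\delta(v))\mathbf e\mathbf e^T+H'$, with $\mathbf e$ independent of $v$. Consider a positive root $\alpha\ne\delta$. If $\alpha(v)\le\pi/2$, then $|h(\alpha(v))|\le1$. Otherwise

$$h(\alpha(v))^2J(v)\le\pi^2\frac{\sin\delta(v)}{\sin\alpha(v)}\le\pi^2.$$

Thus $H'$ is square integrable.

Truncate $H$ to the event $s\ge\epsilon_n:=n^{-1/2}(\log n)^{-1/4}$. By Lemma 2, the probability that any summand changes is $O(n\epsilon_n^2)=o(1)$. The mean of the sum changes by $O(n\epsilon_n)=o(a_n)$. Each truncated summand has norm at most $\pi/\epsilon_n=o(a_n)$. Finally, $h(\pi-s)\sim-\pi/s$ gives

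$$\mathbb E\big[(\operatorname{tr}AH)^2;\,s\ge\epsilon_n\big]=\Big(\frac{\pi^2b}2\,\mathbb E\langle A\mathbf e,\mathbf e\rangle^2+o(1)\Big)\log n.$$

The truncated matrix is still even in $V$. Lindeberg's theorem proves the claim.

**Step 2: conditioning.** Put $\gamma=1$ in type I and $\gamma=\frac12$ otherwise. Fix $0<\tau<\frac12$ and let $m=\lfloor(1-\tau)n\rfloor$. Uniformly in $S_m$,

$$\frac{q_{n-m}(-S_m)}{q_n(0)}=w_\tau\Big(\frac{S_m}{\sqrt m}\Big)+o(1),\qquad w_\tau(z)=\tau^{-d/2}e^{-\frac{1-\tau}{2\tau}\langle\Sigma^{-1}z,z\rangle}.$$

Since $\mathbb Ew_\tau(Z)=1$, Step 1 and (2) show that $H_m/a_n\Rightarrow(1-\tau)^\gamma G$ under $\mathbb P^0$. By (6), for every $\epsilon>0$,

$$\limsup_n\mathbb P^0(\|H_n-H_m\|\ge\epsilon a_n)\le C\,\mathbb P(\tau^\gamma\|G\|\ge\epsilon).$$

Letting $\tau\downarrow0$ gives $H_n/a_n\Rightarrow G$ under $\mathbb P^0$.

**Step 3: expectations.** In type I, $\det_+(H_n/n)\le1$, so weak convergence suffices. In the other types, $Y=\operatorname{tr}H(V)/a_n$ is centered and at most $d$. Lemma 2 and (1) give $\mathbb E\min(Y^2,|Y|)\le C/n$. For $y\le d$ we have $e^y\le1+y+C\min(y^2,|y|)$, so $\mathbb Ee^Y\le1+C/n$.

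Split the sample into halves. Cauchy–Schwarz and (6) then give

$$\mathbb E^0\exp\big(\operatorname{tr}H_n/(2a_n)\big)\le C.$$

Since $\det_+A\le(\operatorname{tr}A/d)_+^d$, the variables $\det_+(H_n/a_n)$ are uniformly integrable, and their expectations converge.

**Step 4: positivity.** In type I, use Lemma 1. In type III, use $N_n\ge1$. In type II, the support of $G$ is the span of the matrices $\mathbf e\mathbf e^T$. By irreducibility it contains $\mathbb E\,\mathbf e\mathbf e^T=I/d$, so $\mathbb P(G\succ0)>0$. ∎

### 6.2 Proof of Theorem 2

Here $B=\beta I$ with $\beta>0$.

**Step 1: continuity of the Hessian.** Let $t(x)=\rho(o,\operatorname{Cut}x)$. An isometry exchanges $o$ and $x$, so $t(x)=\rho(x,\operatorname{Cut}o)$. The cut locus of $o$ is a Lipschitz image of the boundary of the convex set $\Omega$. Hence $\mathbb P(t(X)\le\eta)\le C\eta$.

Moving within a flat to a wall $|\alpha|=\pi$ shows that $t(x)\le Cs(\log_ox)$. Isotropy orbits meet flats orthogonally. So along a curve $p$ avoiding $\operatorname{Cut}x$, the $\mathfrak a$-component of $\log_xp$, taken modulo the Weyl group, moves no faster than $p$. Thus $s$ is Lipschitz along such curves.

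It follows that, for some $c_0\in(0,\frac12)$, moving the base point by at most $c_0t(x)$ reduces $s$ by at most half. Let $H^p(x)$ be the Hessian of $\frac12\rho^2(\cdot,x)$ at $p$, transported radially to $o$, and set

$$\omega_\eta(x)=1_{\{c_0t(x)>\eta\}}\sup_{\rho(p,o)\le\eta}\|H^p(x)-H^o(x)\|.$$

Then $\omega_\eta\le3\pi/s$. By (1) and dominated convergence, $\mathbb E\omega_\eta(X)\to0$ as $\eta\to0$.

**Step 2: most minima are separated.** Fix $\epsilon\in(0,1)$ and let $\eta=\epsilon/n$. Call a local minimizer *good* if the ball of radius $\eta$ about it avoids all cut loci and $\operatorname{Hess}F_n\succ0$ on that ball. Let $N_n'$ be the number of good minimizers.

Under $\mathbb P^0$, the point $o$ is good if $c_0t(X_i)>\eta$ for all $i$, $\sum_i\omega_\eta(X_i)<\beta n/2$, and $H_n\succeq\frac{\beta n}2I$. By (6), Markov's inequality and Step 2 of Section 6.1, these conditions fail with probability at most $C\epsilon+o(1)$. Since $\det_+H_n\le n^d$, Proposition 1 gives

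$$\limsup_n n^{-d/2}\,\mathbb E(N_n-N_n')\le C\epsilon. \tag{7}$$

Good minimizers are $\eta$-separated. Since $\operatorname{Hess}F_n\preceq nI$, their balls lie in $\mathcal A_n=\{p:|\sum_i\log_pX_i|\le1\}$. Therefore

$$N_n'\le C(n/\epsilon)^d\operatorname{vol}\mathcal A_n. \tag{8}$$

**Step 3: a covariance bound.** Let $p=\exp_o(ru)$ with $|u|=1$. Let $V'$ be $\log_pX$ transported to $o$, and put $W=(V'-V)/r$. We show that, for small $r$ and uniformly in $u$,

$$\det\operatorname{Cov}(V,V')=r^{2d}\det\operatorname{Cov}(V,W)\ge cr^{2d-1}. \tag{9}$$

First, the smallest eigenvalue of $\operatorname{Cov}(V,W)$ is bounded below. Otherwise compactness and Fatou's lemma give a unit vector $u$ and $(y,z)\ne0$ such that $\langle y,v\rangle=\langle z,H(v)u\rangle$ for all $v\in\Omega$. By parity both sides vanish, so $y=0$. Taking $v=0$ gives $z\perp u$, which is a contradiction if $d=1$.

For $d>1$, the quadratic term of $H$ gives $\langle[u,v],[z,v]\rangle=0$ for all $v$, in the Lie algebra of the isometry group. Taking $v=u+z$ shows that $[u,z]=0$, so we may assume $u,z\in\mathfrak a$. Taking $v\in\mathfrak p_\alpha$ gives $\alpha(u)\alpha(z)=0$. The roots with $\alpha(u)\ne0$ span a nonzero Weyl-invariant subspace, which is all of $\mathfrak a$ by irreducibility. Hence $z=0$, again a contradiction.

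Second, the largest eigenvalue is at least $c/r$. The event $\mathcal E_r=\{c_0t(X)\le r\}$ has probability at most $Cr$, and off this event $|W+H(V)u|\le\omega_r(X)$. Since $\mathbb EW=0$, we get $\mathbb E[W;\mathcal E_r]=\beta u+o(1)$. Cauchy–Schwarz gives $\mathbb E|W|^2\ge c/r$, which proves (9).

**Step 4: the second moment.** Esseen's (1966) inequality says that a random vector $S\in\mathbb R^{2d}$ with characteristic function $\chi$ satisfies $\mathbb P(|S|\le2)\le C_{d,\tau}\int_{|\xi|\le\tau}|\chi(\xi)|\,d\xi$ for every $\tau>0$.

The vector $(V,V')$ is uniformly bounded. On a fixed ball, its characteristic function therefore has modulus at most $\exp(-c\,\xi^T\operatorname{Cov}(V,V')\xi)$. With (9), this gives

$$\mathbb P(o,p\in\mathcal A_n)\le Cn^{-d}r^{1/2-d}.$$

The right side is integrable in $p$ near $o$. Covering $\mathcal M$ by finitely many small balls and using Cauchy–Schwarz yields $\mathbb E(\operatorname{vol}\mathcal A_n)^2\le Cn^{-d}$.

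By (8), $N_n'/n^{d/2}$ is bounded in $L^2$ for each $\epsilon$. With (7), this proves uniform integrability. The probability bound follows because the means converge to $c_{\mathcal M}>0$. ∎

### 6.3 Proof of Theorem 3

**Upper bound.** Put $z=\langle x,o\rangle$. The argument of $\phi''$ in $g_u$ exceeds $-1$ by at least $(1-\tau)(1+z)$. Interpolating the two upper bounds in (3) gives

$$|\phi''(y)-\phi''(y')|\le C|y-y'|^{1/4}(1+\min(y,y'))^{-7/4}.$$

Since $(1-\tau)^{-3/4}$ is integrable, we obtain

$$0\le g_u(x)\le C\langle u,x\rangle^2(1+z)^{-3/2},\qquad|g_u(x)-g_{u'}(x)|\le C(1+z)^{-2}|u-u'|^{1/4}.$$

For uniform $X$, the variable $(1+z)/2$ is $\operatorname{Beta}(d/2,d/2)$, so $\mathbb E(1+z)^{-6}\le C$ when $d\ge13$. Also $\mathbb E\langle u,X\rangle^8\le Cd^{-4}$. Thus $\sigma^2:=\sup_u\mathbb Eg_u^2\le Cd^{-2}$.

Take a $d^{-4}$-net of $U$ with logarithmic cardinality at most $Cd\log d$. Because $g_u\ge0$, we have $\mathbb Ee^{\lambda(\mathbb Eg_u-g_u)}\le e^{\lambda^2\sigma^2/2}$ for $\lambda\ge0$. The maximum over the net therefore contributes at most $C\sqrt{m\log d/d}$ to $\mathbb ED_m$.

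To bound the oscillation between a point and its net point, symmetrize. Given the data, the resulting Rademacher process is sub-Gaussian for the metric $\Theta|u-u'|^{1/4}$, where $\Theta^2=C\sum_{i\le m}(1+z_i)^{-4}$ and $\mathbb E\Theta\le C\sqrt m$. Dudley's entropy bound shows that the expected oscillation is at most

$$C\sqrt m\int_0^{1/d}\sqrt{d\log(3/\epsilon^4)}\,d\epsilon\le C\sqrt{m\log d/d}.$$

Hence $\mathbb ED_m\le C\sqrt{m\log d/d}$.

The summands in $D_m$ are centered and bounded above by $1/d$. Bousquet's inequality (2002, Theorem 2.3) requires only this one-sided bound. For $y\ge0$ it gives

$$\mathbb P\Big(D_m\ge\mathbb ED_m+\sqrt{2y\,(m\sigma^2+2\mathbb ED_m/d)}+\frac y{3d}\Big)\le e^{-y}.$$

Integrating the tail gives $\|(D_m)_+\|_{L^d}\le C(\sqrt{m\log d/d}+1)$. For $m\le d$ we also have $D_m\le m/d\le\sqrt{m/d}$. So for every $m$,

$$\mathbb E(D_m)_+^d\le(Cm\log d/d)^{d/2}. \tag{10}$$

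Since $N_1=1$, assume $n\ge2$. Split the sample into two parts, each of size at least $n/3$, and let $D'$ and $D''$ be the corresponding suprema. Then $D_n\le D'+D''$. Applying (4), followed by (2), (5) and (10), gives

$$\mathbb E(N_n-1)\le4^d\operatorname{vol}(\mathbb S^d)\,q_n(0)\,\mathbb E^0\big[(D')_+^d+(D'')_+^d\big]\le2\cdot4^d\Big(\frac{3e}n\Big)^{d/2}\Big(\frac{Cn\log d}d\Big)^{d/2}.$$

The powers of $n$ cancel, which proves the upper bound.

**Lower bound.** Put $y_i=|V_i|-\pi/2$. Then $F_n(o)-F_n(-o)=\pi\sum_iy_i$, so a local minimizer with $\sum_iy_i>0$ is not global.

The variable $y=|V|-\pi/2$ is bounded, centered and even in $V$. Steps 1 and 2 of Section 6.1 therefore apply to the pair $(H,y)$ and give a joint Gaussian limit $(G,Y)$. By Proposition 1 and Fatou's lemma,

$$\lim_n\mathbb E(N_n-1)\ge\frac{\operatorname{vol}(\mathbb S^d)}{\sqrt{\det(2\pi\Sigma)}}\,\mathbb E[{\det}_+G;\,Y>0]. \tag{11}$$

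The prefactor is at least $c^d$, since $\Sigma\preceq\pi^2I/d$ and $\operatorname{vol}(\mathbb S^d)\ge(c/d)^{d/2}$.

With $w=V/|V|$, decompose

$$H(V)=\frac{1-(d-1)y\tan y}d\,I-\frac{\pi(d-1)\tan y}{2d}\,I+\big(1-h(|V|)\big)\Big(ww^T-\frac Id\Big).$$

Write $G=\xi_1I+\xi_2I+G^\circ$ for the corresponding decomposition of the limit. The variable $y$ is symmetric, and $w$ is uniform and independent of $y$. Hence $\xi_1$, $(\xi_2,Y)$ and $G^\circ$ are uncorrelated, and so independent.

Since $\sqrt d\,y\Rightarrow N(0,1)$ as $d\to\infty$, Fatou's lemma gives $\operatorname{Var}\xi_1\ge c/d^2$. Since $\mathbb E\tan^2y=1/(d-2)$, we have $\operatorname{Var}\xi_2\le C/d$, and $\operatorname{Var}\langle G^\circ x,x\rangle\le C/d^2$ for every unit vector $x$.

Take $L$ to be a large absolute constant. A union bound over a $\frac14$-net, Chebyshev's inequality and the Gaussian tail estimate give, respectively,

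$$\mathbb P\Big(\|G^\circ\|\le\frac L{\sqrt d}\Big)\ge\frac12,\qquad\mathbb P\Big(Y>0,\ \xi_2\ge-\frac L{\sqrt d}\Big)\ge\frac14,\qquad\mathbb P\Big(\xi_1\ge\frac{3L}{\sqrt d}\Big)\ge e^{-Cd}.$$

On the intersection of these independent events, $Y>0$ and $G\succeq Ld^{-1/2}I$. Substituting in (11) proves the lower bound. ∎

## References

- Afsari, B. (2011). Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. *Proc. Amer. Math. Soc.* 139.
- Arnaudon, M. and Miclo, L. (2014). Means in complete manifolds: uniqueness and approximation. *ESAIM Probab. Stat.* 18.
- Beckner, W. (1975). Inequalities in Fourier analysis. *Ann. of Math.* 102.
- Bhattacharya, R. and Ranga Rao, R. (1976). *Normal Approximation and Asymptotic Expansions.* Wiley.
- Bobkov, S. and Chistyakov, G. (2014). Bounds on the maximum of the density for sums of independent random variables. *J. Math. Sci.* 199.
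- Bott, R. and Samelson, H. (1958). Applications of the theory of Morse to symmetric spaces. *Amer. J. Math.* 80.
- Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334.
- Crittenden, R. (1962). Minimum and conjugate points in symmetric spaces. *Canad. J. Math.* 14.
- Esseen, C.-G. (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete* 5.
- Fyodorov, Y. and Le Doussal, P. (2014). Topology trivialization and large deviations for the minimum in the simplest random optimization. *J. Stat. Phys.* 154.
- Hartley, R., Trumpf, J., Dai, Y. and Li, H. (2013). Rotation averaging. *Int. J. Comput. Vis.* 103.
- Helgason, S. (1978). *Differential Geometry, Lie Groups, and Symmetric Spaces.* Academic Press.
- Holden, N., Peres, Y. and Zhai, A. (2021). Gravitational allocation for uniform points on the sphere. *Ann. Probab.* 49.
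- Hotz, T. and Huckemann, S. (2015). Intrinsic means on the circle: uniqueness, locus and asymptotics. *Ann. Inst. Statist. Math.* 67.
- Hotz, T., Le, H. and Wood, A. (2024). Central limit theorem for intrinsic Fréchet means in smooth compact Riemannian manifolds. *Probab. Theory Related Fields* 189.
- Kostant, B. (1973). On convexity, the Weyl group and the Iwasawa decomposition. *Ann. Sci. École Norm. Sup.* 6.
- Le, H. and Barden, D. (2014). On the measure of the cut locus of a Fréchet mean. *Bull. Lond. Math. Soc.* 46.
- Lin, L., Saparbayeva, B., Zhang, M. M. and Dunson, D. B. (2020). Accelerated algorithms for convex and non-convex optimization on manifolds. arXiv:2010.08908.
- Loos, O. (1969). *Symmetric Spaces II.* Benjamin.
- Lytchak, A. and Huckemann, S. (2025). Zero probability of the cut locus of a Fréchet mean on a Riemannian manifold. arXiv:2508.00747.
- Mixon, D., Needham, T. and Willey, N. (2026). Certifiably correct Fréchet means in orbit spaces. arXiv:2610.24191.
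- Sakai, T. (1977). On cut loci of compact symmetric spaces. *Hokkaido Math. J.* 6.
- Skovgaard, I. (1990). On the density of minimum contrast estimators. *Ann. Statist.* 18.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Wilson, K. and Bindel, D. (2020). On the distribution of minima in intrinsic-metric rotation averaging. *CVPR.*
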